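# Tight Coreset Bounds For Every Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\varepsilon$-coreset for $k$-SVD reweights a few rows of a matrix so that their sum of squared distances to every $k$-dimensional subspace is preserved within a factor $1\pm\varepsilon$. Every matrix has one of size $O(k/\varepsilon^2)$, and exact sensitivities have been proposed as a route to smaller, data-dependent coresets. We ask how much smaller a coreset can be, and which feature of the data decides this.

For **every** sequence of singular values, every $k$ and every $\varepsilon$, we determine up to universal constants the least coreset size that suffices for all matrices with these singular values. We do the same for $k$-PCA.

For eigenvalues $j^{-\alpha}$ with $\alpha>1$, in high dimension, the answer is $\Theta_\alpha(\min\{k/\varepsilon^2,\,k^{2-1/\alpha}\varepsilon^{-2/\alpha}\})$. For matrices of exact total sensitivity at most $T>1$ it is $\Theta(k/\varepsilon+\min\{1,T-1\}\,k/\varepsilon^2)$.

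## 1 Introduction

**Motivation.** Let $A\in\mathbb R^{n\times d}$ have rows $A_1,\dots,A_n$. The $k$-SVD problem asks for a $k$-dimensional linear subspace $S$ that minimizes
$$\mathrm{cost}(S)=\sum_{p}\mathrm{dist}^2(A_p,S).$$
In $k$-PCA the subspace may be affine. These methods are applied to data whose spectrum has structure, such as decay or a few spikes above a flat floor. The standard bounds for summarizing their input ignore that structure.

### 1.1 Coresets

Let $1\le k<d$ and $\varepsilon\in(0,1)$. A vector $w\in[0,\infty)^n$ is an *$\varepsilon$-coreset* of $A$ if every $k$-subspace $S$ satisfies
$$\Big|\sum_p (w_p-1)\,\mathrm{dist}^2(A_p,S)\Big|\le\varepsilon\cdot\mathrm{cost}(S).$$
Its *size* $\|w\|_0$ is its number of non-zero entries.

The *spectrum* of $A$ is the sequence $\lambda_1\ge\dots\ge\lambda_d>0$ of eigenvalues of $A^TA$. We study $m^*(\lambda,k,\varepsilon)$, the least $m$ such that every matrix with spectrum $\lambda$, and any number of rows, has an $\varepsilon$-coreset of size at most $m$.

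### 1.2 Coreset constructions

**Sensitivity sampling.** The sensitivity of row $p$ is $\sup_S \mathrm{dist}^2(A_p,S)/\mathrm{cost}(S)$, and the total sensitivity is the sum over all rows. Varadarajan and Xiao [VX12] bounded it independently of $n$ and $d$. Maalouf, Statman and Feldman [MSF19] showed how to compute each sensitivity to any precision. Their aim was a smaller, data-dependent coreset, since the standard sampling bound grows with the total sensitivity. That bound does not tell whether the size that is actually needed behaves in the same way.

**Worst-case bounds.** Ridge leverage sampling gives size $O(k\log k/\varepsilon^2)$ [CMM17]. The barrier method [BSS12, CNW16] gives $O(k/\varepsilon^2)$ [CEM+15], and Carathéodory's theorem gives exact coresets of size $O(d^2)$ [MJF19]. Lower bounds come from particular hard inputs, such as complete graphs [ST18]. Recent results for other powers of the distance [LMW26] are also worst-case.

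**Bounds that use the spectrum.** The closest results known to us are for kernel quadrature [Bac17, HOL22], which corresponds to $k$-PCA with $k=0$. From [HOL22] we borrow the idea of matching the leading coordinates exactly and averaging the others.

### 1.3 Our contribution

We prove the following.

1. For all $\lambda,k,\varepsilon$ we have $m^*=\Theta(N)$, where $N$ is the function of the eigenvalues in Definition 2.1. The constants are universal, and the lower bound applies to every way of choosing rows and weights. See Theorems 3.3 and 4.5.
2. The same formula governs $k$-PCA. See Theorem 5.2.
3. Among matrices of total sensitivity at most $T>1$, the optimal size is $\Theta(k/\varepsilon+\min\{1,T-1\}k/\varepsilon^2)$. Thus total sensitivity $2$ is already as hard as the general case. See Corollary 6.1.
4. Power-law and flat spectra admit coresets that are polynomially smaller than $\min\{k/\varepsilon^2,d^2\}$ in suitable ranges, and we find their optimal size. See Corollary 6.2.

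The upper bounds are existence statements, and we make no claim about running time.

## 2 Preliminaries

**Notations.** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the nuclear norm by $\|\cdot\|_*$, and the sum of the $r$ largest singular values by $\|\cdot\|_{(r)}$. Block subscripts $1$ and $2$ refer to the first $k$ and the last $d-k$ coordinates. We scale $\lambda$ so that the optimal cost is
$$\sum_{j>k}\lambda_j=1.$$

**Definition 2.1.** If $\sum_{i\le k}\lambda_i\le1$, let $\theta=\infty$. Otherwise let $\theta$ solve $\sum_{i\le k}\min\{\lambda_i,\theta\}=1$. Put
$$\mu_j=\min\{\lambda_j,\theta\},\qquad q=\max\Big\{\sum_{i\le k}z_i: z\in[0,1]^k,\ \sum_{i\le k}z_i\lambda_i\le1\Big\},\qquad \eta=\frac{\varepsilon}{q}.$$
Define $N(\lambda,k,\varepsilon)=N_0+N_1+N_2$, where
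$$N_0=\sum_{j=1}^d\min\Big\{1,\frac{k\mu_j}{\varepsilon}\Big\},$$
$$N_1=\inf_{\substack{\rho_1,\dots,\rho_k>0\\ \rho_1+\dots+\rho_k\le\varepsilon}}\ \sum_{j=1}^d\max_{i\le k}\min\Big\{i,\frac{\mu_i\mu_j}{\rho_i^2}\Big\},$$
$$N_2=\sum_{j>k}\ \max_{k<i\le j}\min\Big\{i,\frac{\mu_i\mu_j}{\eta^2}\Big\}.$$

The term $N_0$ pays for spreading the cost over enough directions. The term $N_1$ pays for correlations with the top $k$ directions, and $N_2$ for correlations among the others. Dividing $\varepsilon$ by $t\ge1$ multiplies $N$ by a factor in $[1,t^2]$.

**Observation 2.2.** We have $\sum_j\mu_j\le2$, $\theta\ge1/k\ge\mu_{k+1}$ and $N_0\ge k$. Let $\bar\mu_j=\min\{\mu_j,\mu_{k+1}\}$. If $\phi\ge0$ and $\phi(x)/x$ is non-increasing, then
$$\sum_j\phi(\mu_j)\le2\sum_j\phi(\bar\mu_j).\tag{1}$$

*Proof.* The first two statements are immediate. If $\theta<\lambda_{k+1}$, then $\mu_1=\dots=\mu_{k+1}=1/k$, which gives the rest. Otherwise $\sum_{j>k}\mu_j=1$. Then $N_0\ge\sum_{j>k}k\mu_j=k$, and
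$$\sum_{j\le k}\phi(\mu_j)\le\frac{\phi(\mu_{k+1})}{\mu_{k+1}}\le\sum_{j>k}\phi(\mu_j).\qquad\square$$

Let $\Lambda=\mathrm{diag}(\lambda)$, $M=\mathrm{diag}(\mu)$ and $W=\mathrm{diag}(w)$. After a rotation, $A=U\Lambda^{1/2}$ with $U^TU=I$. Define
$$X=U^T(W-I)U,\qquad E=\Lambda^{1/2}X\Lambda^{1/2},\qquad F=M^{1/2}XM^{1/2}.$$
Then $w$ is an $\varepsilon$-coreset if and only if
$$|\mathrm{tr}(EQ)|\le\varepsilon\,\mathrm{tr}(\Lambda Q)\tag{2}$$
for every orthogonal projection $Q$ of rank $d-k$. We call $\mathrm{tr}(\Lambda Q)$ the cost of $Q$.

**Observation 2.3.** An $\varepsilon$-coreset satisfies (2) whenever $0\preceq Q\preceq I$ and $\mathrm{tr}\,Q\ge d-k$.

Indeed, $(d-k)Q/\mathrm{tr}\,Q$ is a convex combination of projections of rank $d-k$. In particular, any matrix of rank greater than $k$ may be treated inside its row space.

**Theorem 2.4** ([Ver18, Theorem 4.4.5] and [McD89]).

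(i) An $s\times t$ random matrix with independent, centered entries in $[-1,1]$ has expected operator norm $O(\sqrt s+\sqrt t)$.

(ii) If a function $f$ of $n$ independent signs changes by at most $1$ when one sign is flipped, then $\Pr(f\le\mathbb Ef-x)\le e^{-2x^2/n}$ for $x\ge0$.

## 3 Upper Bound for Non-affine $k$-subspaces

A *requirement* on $w$ is one of the following.

- An equation $\sum_p(w_p-1)c_p=0$ with real coefficients $c_p$. Its *price* is $1$.
- An inequality $\|\sum_p(w_p-1)b_pb_p^T\|\le\zeta$, for vectors $b_p$ and $\zeta>0$. With $B=\sum_pb_pb_p^T$, its *price* is $1+(\|B\|+\zeta)\,\mathrm{tr}B/\zeta^2$.

The next lemma says that prices add up, even when the accuracies differ. For one inequality it is the stable-rank bound of [CNW16]. Sparsification with exact equations appears in [JRT24, LWZ24], and [Fri26] obtains it variationally. Our proof follows the partial coloring scheme of [RR20] and the second-order argument of [PV23, LWZ24].

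**Lemma 3.1.** Every finite family of requirements of total price $K$ is satisfied by some $w\ge0$ with $\|w\|_0\le10^5K$.

*Proof.* Discard the inequalities with $B=0$, and scale the others so that $\zeta=1$. For each of them add the equation $\sum_p(w_p-1)\|b_p\|^2=0$. There are now at most $K$ equations and at most $K$ inequalities.

Start from $w=(1,\dots,1)$. Suppose that the current $w$ meets all requirements and has size $m>10^5K$. Restrict to its support and absorb the weights into $b_p$ and $c_p$. Each $B$ has kept its trace, and its norm has grown by at most $1$. Hence $\sum\|B\|\,\mathrm{tr}B\le K$, where the sum is over the inequalities.

Let $\gamma=\sqrt{32K/m}$. We will find $x\in[-1,1]^m$, with at least $m/2$ entries equal to $\pm1$, such that
$$\sum_px_pc_p=0\quad\text{and}\quad\Big\|\sum_px_pb_pb_p^T\Big\|\le7\gamma\tag{3}$$
for all equations and inequalities. This suffices. One of the two updates $w_p\leftarrow w_p(1\pm x_p)$ reduces the size to at most $3m/4$, and the errors of all rounds sum to at most $7\sqrt{32\cdot10^{-5}}/(1-\sqrt{3/4})<1$.

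For each inequality and each sign, let $Y(x)=\pm\sum_px_pb_pb_p^T$, acting on the range of $B$. With $c=\gamma^2/\mathrm{tr}B$, define
$$\Phi(x)=\min_{u>\lambda_{\max}(Y(x))}\Big\{u+c\,\mathrm{tr}\big(B(uI-Y(x))^{-1}\big)\Big\}.$$
The expression in braces has a positive second derivative in $u$ and tends to infinity at both ends, so $\Phi$ is smooth. Also $\Phi(x)\ge\lambda_{\max}(Y(x))$ and $\Phi(0)=2\gamma$.

At the minimizer, $R=(uI-Y(x))^{-1}$ satisfies $c\,\mathrm{tr}(BR^2)=1$. Moreover $\nabla^2\Phi\preceq H$, where $H\succeq0$ is the Hessian in $x$ for fixed $u$:
$$H_{pp'}=2c\,(b_p^TRBRb_{p'})(b_p^TRb_{p'}).$$
We have
$$(\mathrm{tr}H^{1/2})^2\le\Big(\sum_p\sqrt{H_{pp}}\Big)^2\le2c\,\mathrm{tr}(BRBR)\,\mathrm{tr}(BR)\le\frac{2\|B\|\,\mathrm{tr}B}{\gamma},$$
where the second inequality is Cauchy–Schwarz. The third uses $\mathrm{tr}(BRBR)\le\|B\|/c$ and $\mathrm{tr}(BR)\le\sqrt{\mathrm{tr}B\cdot\mathrm{tr}(BR^2)}=\mathrm{tr}B/\gamma$.

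Let $t=\lceil2\|B\|\,\mathrm{tr}B/\gamma^2\rceil$. The eigenvalues of $H$ other than the $t$ largest sum to at most $(\mathrm{tr}H^{1/2})^2/t\le\gamma$. Over all the potentials $\Phi$, the numbers $t$ sum to at most $m/8+2K$.

Let $\Psi=\beta^{-1}\log\sum_\Phi e^{\beta\Phi}$, with $\beta$ so large that $\Psi(0)\le3\gamma$. (Take $\Psi=0$ if there are no inequalities.) Let $x$ minimize $\Psi(x)-4\gamma\|x\|^2/m$ over the points of $[-1,1]^m$ that satisfy the equations in (3). Then $\Psi(x)\le7\gamma$, which gives (3).

Suppose that more than $m/2$ entries of $x$ lie in $(-1,1)$. Consider the vectors supported on these entries that satisfy the equations and are orthogonal to every $\nabla\Phi(x)$ and to the top $t$ eigenvectors of every $H$. They form a subspace of dimension at least $m/2-m/8-5K\ge m/4$. On this subspace $\nabla^2\Psi$ is a convex combination of the forms $\nabla^2\Phi$, so its trace is at most $\gamma$. Hence some unit vector $y$ in it has $y^T\nabla^2\Psi\,y\le4\gamma/m<8\gamma/m$. This contradicts the minimality of $x$. $\square$

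**Lemma 3.2.**

(i) Let $s\le d$ and $\omega_i,\delta_i>0$ for $i\le s$, and put $n_j=\max_{i\le s}\min\{i,\mu_j/\delta_i\}$. There are requirements of total price $O(1+\sum_jn_j)$ that imply
$$\sum_{i\le s}\omega_i\sum_j\mu_jX_{ij}^2\le\sum_{i\le s}\omega_i\delta_i.$$

(ii) There are requirements of total price $O(N_0+N_2)$ that imply $\|F_{22}\|\le5\eta$.

**Proof of Claim (i).** Require $X_{ij}=0$ for $i\le n_j$, at a price of at most $\sum_jn_j$. Every other pair with $i\le s$ has $\mu_j\le\delta_in_j$. Let $v_p$ be the vector with entries $\sqrt{\omega_i\mu_j}\,U_{pi}U_{pj}$ over these other pairs, and let $\zeta^2=\sum_i\omega_i\delta_i$. Then
$$\sum_p\|v_p\|\le\sum_p\Big(\sum_i\omega_i\delta_iU_{pi}^2\Big)^{1/2}\Big(\sum_jn_jU_{pj}^2\Big)^{1/2}\le\zeta\Big(\sum_jn_j\Big)^{1/2},$$
where the last step is Cauchy–Schwarz.

Impose the inequality with accuracy $\zeta$ for $b_p=\|v_p\|^{-1/2}(\|v_p\|,v_p)$, taking $b_p=0$ if $v_p=0$. Since $\|B\|\le\mathrm{tr}B=2\sum_p\|v_p\|$, its price is $O(1+\sum_jn_j)$. Its off-diagonal block gives $\|\sum_p(w_p-1)v_p\|\le\zeta$, which is the claim.

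**Proof of Claim (ii).** For $j\le d-k$ let $\nu_j=\mu_{k+j}/\eta$ and $y_{pj}=\sqrt{\nu_j}\,U_{p,k+j}$. We need $\|Z\|\le5$ for
$$Z=F_{22}/\eta=\sum_p(w_p-1)y_py_p^T.$$
Put $n_j=\max_{i\le j}\min\{i,\nu_i\nu_j\}$. Then $\sum_jn_j\le N_2$, and $\sum_j\min\{1,\nu_j\}\le N_0$ because $q\le k$. Let $s$ be the largest index with $\nu_s^2\ge s$, or $0$ if there is none. As $n_j=j$ for $j\le s$, we have $s^2\le2N_2$.

First, require $Z_{ij}=0$ whenever $i\le j$ and $\nu_i\nu_j\ge i$. There are at most $N_2$ such pairs, and they include all pairs $i\le j\le s$.

Second, require the block with $i,j>s$ to have norm at most $1$. For $j>s$ we have $\nu_{s+1}\nu_j<s+1$, so $\nu_{s+1}\nu_j\le n_j$. Treating $\nu_{s+1}\ge1$ and $\nu_{s+1}<1$ separately, the price is
$$1+(\nu_{s+1}+1)\sum_{j>s}\nu_j\le1+2N_2+2N_0.$$

It remains to treat $i\le s<j$. Let $i(j)$ be the first $i\le s$ with $\nu_i\nu_j<i$, if it exists. Then $\nu_{i(j)}\nu_j\le\min\{s,n_j\}$. Define
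$$I_a=\{i\le s:4^a\le\nu_i<4^{a+1}\},\qquad J_b=\{j>s:i(j)\in I_b\}.$$
The entries that were not set to zero lie in blocks $I_a\times J_b$ with $l=b-a\ge0$. At most $s^2$ of these blocks are non-empty.

For each of them let $\alpha^2=\sqrt s\,2^{-a-b}$, and impose the inequality with vectors $(\alpha\,y_p|_{I_a},\ \alpha^{-1}y_p|_{J_b})$ and accuracy $2^{-l/2}$. Its matrix $B$ is diagonal, with entries at most $4\sqrt s\,2^{-l}$ on $I_a$ and at most $2^{-l}\min\{s,n_j\}/\sqrt s$ at $j\in J_b$. Its price is therefore at most
$$1+5\cdot2^{-l/2}\Big(4s|I_a|+\sum_{j\in J_b}n_j\Big).$$
These prices sum to $O(s^2+N_2)=O(N_2)$.

Each block $I_a\times J_b$ of $Z$ now has norm at most $2^{-l/2}$. Blocks with the same $l$ share no rows or columns. Hence $\|Z\|\le1+\sum_{l\ge0}2^{-l/2}<5$. $\square$

**Theorem 3.3.** $m^*(\lambda,k,\varepsilon)\lesssim N(\lambda,k,\varepsilon)$.

*Proof.* Let $\mathcal H=\{j:\lambda_j>\theta\}$, $h=|\mathcal H|$ and $\mathcal T=\{j:j>\max\{h,k\}\}$. Let $F_i$ be the $i$th row of $F$. We show that requirements of total price $O(N)$ imply
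$$\sum_{i\le k}\|F_i\|\le\varepsilon,\qquad\|F_{22}\|\le5\eta,\qquad\mathrm{tr}F_{\mathcal{TT}}=0,\tag{4}$$
$$\sum_{i\in\mathcal H}\sum_j\mu_jX_{ij}^2\le\varepsilon^2,\qquad\|X_{\mathcal{HH}}\|\le\varepsilon.\tag{5}$$

Choose $\rho$ that attains $N_1$ within a factor $2$. Lemma 3.2(i), with $s=k$, $\omega_i=\mu_i/\rho_i$ and $\delta_i=\rho_i^2/\mu_i$, gives $\sum_i\|F_i\|^2/\rho_i\le\sum_i\rho_i$. The first part of (4) follows by Cauchy–Schwarz. The second part is Lemma 3.2(ii), and the third is a single equation.

For (5) we may assume $h\ge1$. Its first part has price $O(1+\sum_j\min\{h,h\mu_j/\varepsilon^2\})$, by Lemma 3.2(i) with $s=h$, $\omega_i=1$ and $\delta_i=\varepsilon^2/h$. Its second part has price $O(\min\{h^2,h/\varepsilon^2\})$, using either equations or one inequality.

Let $g=1/\theta$, so that $h\le2g$. Since $\sum_{i\le k}\mu_i=1$ and $\mu_i\le1/g$, we have $\sum_{g/2<i\le k}\sqrt{\mu_i}\ge\sqrt g/2$. Thus every feasible $\rho$ has an index $i>g/2$ with $\mu_i/\rho_i^2\ge g/(4\varepsilon^2)$. Hence
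$$4N_1\ge\sum_j\min\{g,g\mu_j/\varepsilon^2\}\ge\min\{g^2,g/\varepsilon^2\},$$
and both prices are $O(N)$.

By Lemma 3.1, some $w$ of size $O(N)$ satisfies (4) and (5). Let $Q$ be a projection of rank $d-k$, and let $t\ge1$ be its cost. We split $\mathrm{tr}(EQ)=\sum_{i,j}E_{ij}Q_{ij}$ into four parts and bound their absolute values. Note that $E_{ij}=F_{ij}$ for $i,j\notin\mathcal H$.

- Pairs inside $\mathcal H$ contribute at most $\|X_{\mathcal{HH}}\|\,t\le\varepsilon t$.
- Pairs with exactly one index in $\mathcal H$ contribute at most $2\varepsilon\sqrt t$, by (5), Cauchy–Schwarz and $\sum_{i,j}\lambda_iQ_{ij}^2=t$.
- The other pairs with an index at most $k$ contribute at most $2\sum_{i\le k}\|F_i\|\le2\varepsilon$, since the rows of $Q$ have norm at most $1$.
- Pairs inside $\mathcal T$ contribute
$$|\mathrm{tr}(F_{\mathcal{TT}}(I-Q)_{\mathcal{TT}})|\le5\eta\sum_{j>k}(1-Q_{jj})=5\eta\sum_{i\le k}Q_{ii}\le5\varepsilon t,$$
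where the last step holds because $z_i=Q_{ii}/t$ is feasible in the definition of $q$.

So $w$ is a $10\varepsilon$-coreset. Replacing $\varepsilon$ by $\varepsilon/10$ proves the theorem. $\square$

## 4 Lower Bound for Non-affine $k$-subspaces

In this section $m^*=m^*(\lambda,k,\varepsilon)$. The first lemma lets us build hard inputs whose spectrum is only dominated by $2\mu$.

**Lemma 4.1.** Let $G$ be a matrix with $G^TG\preceq2M$. There is $w\ge0$ with $\|w\|_0\le m^*$ such that $\Delta=G^T(W-I)G$ has the following properties.

(i) Its first $k$ rows have nuclear norm $O(\varepsilon)$.

(ii) Any $r$ of its rows have nuclear norm $O(\varepsilon+r\eta)$.

*Proof.* We first bound the blocks of $F$ for an $\varepsilon$-coreset of any matrix $U\Lambda^{1/2}$, using Observation 2.3. Write $F=DED$, where $D=(M\Lambda^{-1})^{1/2}\preceq I$.

For a projection $P$ on $\mathbb R^k$, the matrix $\mathrm{diag}(D_1PD_1,I)$ has cost at most $2$. Taking $P=0$ gives $|\mathrm{tr}E_{22}|\le\varepsilon$. Hence $|\mathrm{tr}(F_{11}P)|\le3\varepsilon$ for every $P$, and $\|F_{11}\|_*\le6\varepsilon$.

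Let $z$ attain $q$, and let $P$ be a projection on $\mathbb R^{d-k}$ of rank at most $r$. Both $\mathrm{diag}(z,I)$ and $\mathrm{diag}(z,I-\min\{1,q/r\}P)$ have trace at least $d-k$ and cost at most $2$. Subtracting gives
$$|\mathrm{tr}(E_{22}P)|\le4(\varepsilon+r\eta),\tag{6}$$
so $\|F_{22}\|_{(r)}\le8(\varepsilon+r\eta)$.

Let $Z\in\mathbb R^{k\times(d-k)}$ have $\|Z\|\le1$. Write the SVD of $Y=D_1Z/2$ as $\sum_l\sin\varphi_l\cos\varphi_l\,x_ly_l^T$ with $\varphi_l\in[0,\pi/4]$. Complete the $y_l$ to an orthonormal basis of the last $d-k$ coordinates, and replace each $y_l$ by $(\pm\sin\varphi_l\,x_l,\ \cos\varphi_l\,y_l)$.

The projections $Q_\pm$ onto the two resulting spans have equal diagonal blocks, and off-diagonal blocks $\pm Y$. Their upper left block is at most $2YY^T\preceq D_1^2/2$, so their cost is at most $3/2$. Subtracting gives $4|\langle E_{12},Y\rangle|\le3\varepsilon$. Hence $\|F_{12}\|_*\le\|D_1E_{12}\|_*\le3\varepsilon/2$.

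Now pad $G=[G_1\ G_2]$ with zero rows until it has at least $d$ rows. By the SVD and the monotonicity of eigenvalues,
$$G_1=U_1M_1^{1/2}L_{11},\qquad(I-U_1U_1^T)G_2=U_2M_2^{1/2}L_{22},$$
where $U=[U_1\ U_2]$ has orthonormal columns and $\|L_{11}\|,\|L_{22}\|\le\sqrt2$. The matrix $L_{12}=M_1^{-1/2}U_1^TG_2$ has norm at most $\sqrt{2\mu_{k+1}/\mu_k}\le\sqrt2$. Thus $G=UM^{1/2}L$, where $L$ is block upper triangular and $\|L\|\le2\sqrt2$.

Let $w$ be an $\varepsilon$-coreset of $U\Lambda^{1/2}$ of size at most $m^*$. Then $\Delta=L^TFL$. Its first $k$ rows are $L_{11}^T[F_{11}\ F_{12}]L$, which gives (i). Any $r$ rows have nuclear norm at most $\|\Delta\|_{(r)}\le8\|F\|_{(r)}$, which gives (ii). $\square$

The next lemma is a counting argument based on the Rademacher complexity of the nuclear norm; compare [SS05].

**Lemma 4.2.** There is a universal $c_1>0$ such that for all $1\le s\le3t$ some $\xi\in\{\pm1\}^{s\times t}$ has the following property. Every real matrix that differs from $\xi$ in at most $st/100$ entries has nuclear norm at least $c_1s\sqrt t$.

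*Proof.* Fix a set of $\lfloor st/100\rfloor$ entries, and let $n'\ge0.99st$ be the number of other entries. Let $\mathcal F$ be the family of sign patterns on the other entries that extend to a matrix of nuclear norm less than $c_1s\sqrt t$.

Suppose $\mathcal F\ne\emptyset$, and let $\xi'$ be a uniformly random pattern, extended by zeros. By Theorem 2.4(i), for small enough $c_1$,
$$\mathbb E\max_{\xi\in\mathcal F}\langle\xi,\xi'\rangle\le c_1s\sqrt t\ \mathbb E\|\xi'\|\le n'/2.$$
So the expected Hamming distance from $\xi'$ to $\mathcal F$ is at least $n'/4$. By Theorem 2.4(ii), $\Pr(\xi'\in\mathcal F)\le e^{-n'/8}<e^{-0.12st}$. There are at most $(100e)^{st/100}<e^{0.06st}$ choices of the fixed set, so a union bound completes the proof. $\square$

**Lemma 4.3.** There is a universal $c>0$ such that the following holds. Let $\nu\ge\nu_1=\dots=\nu_r\ge\nu_{r+1}\ge\dots>0$ be a finite sequence, let $0<\rho\le\nu$, and put
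$$v=\sum_j\min\{r,\nu\nu_j/\rho^2\}.$$
There is a matrix $G$ with $G^TG\preceq2\,\mathrm{diag}(\nu I_r,\nu_1,\nu_2,\dots)$ such that, for every $w\ge0$ with $\|w\|_0\le cv$, the first $r$ rows of $\Delta=G^T(W-I)G$ have nuclear norm at least $cr\rho$.

*Proof.* Call the first $r$ coordinates *anchors*, with unit vectors $e_i$. Let $e_j'$ be the unit vectors of the other coordinates. A positive semidefinite $2\times2$ block matrix is at most twice its block diagonal. So it suffices that the two diagonal blocks of $G^TG$ are at most $\nu I_r$ and $\mathrm{diag}(\nu_j)$, as they will be in each case. Put $\delta=\rho^2/\nu$.

**Case (a): $v\le3r$.** Take the rows $\sqrt\nu\,e_i$. If $\|w\|_0\le v/6$, at least half of them get weight zero. The nuclear norm is then at least $r\nu/2\ge r\rho/2$.

**Case (b): $v>3r$, and the indices with $\nu_j<\delta$ contribute at least $2v/3$ to $v$.** These $\nu_j$ sum to at least $2v\delta/3$, and each is less than $v\delta/(3r)$. So we can greedily form $r$ disjoint groups of them, each of sum at least $v\delta/(3r)$. Give one group to each anchor.

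Consider an anchor $i$ whose group has sum $\sigma$. For each $j$ in the group, put $\pi_j=\nu_j/\sigma$ and add the row $\sqrt{\nu\pi_j}\,e_i+\sqrt{\nu_j}\,e_j'$. Row $i$ of $\Delta$ has the diagonal entry $\nu(\sum_jw_j\pi_j-1)$ and the entries $\sqrt{\nu\sigma}\,\pi_j(w_j-1)$.

Suppose that the set $J$ of rows of this group with non-zero weight has $|J|\le v/(6r)\le\sigma/(2\delta)$. Then $\sum_J\pi_j\le1/2$. If $\sum_Jw_j\pi_j\le3/4$, the diagonal entry has magnitude at least $\nu/4\ge\rho/4$. Otherwise $\sum_J\pi_j(w_j-1)\ge1/4$, and by Cauchy–Schwarz row $i$ has norm at least $\frac14\sqrt{\nu\sigma/|J|}\ge\rho/4$.

If $\|w\|_0\le v/12$, this applies to at least half of the anchors. Their rows in $\Delta$ have disjoint supports, so the nuclear norm is at least $r\rho/8$.

**Case (c): the indices with $\nu_j\ge\delta$ contribute at least $v/3$ to $v$.** Let $n_j=\lfloor\min\{r,\nu_j/\delta\}\rfloor$, with $n_j=0$ past the end of the sequence. Then $n'=\sum_jn_j$ satisfies $n'\ge v/6$ and $n'\ge rn_1\ge r$. Let $t=\lceil n'/(3r)\rceil$. We have $n_1\le3t$ and $n'\ge(2t-1)r$, so
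$$t\sum_{l\ge1}n_{lt}\ge\sum_{j\ge t}n_j\ge n'-(t-1)r\ge tr.$$
Split the indices $j$ into consecutive groups of $t$. By the last display, we can distribute the anchors so that group $l$ receives $s_l\le n_{lt}\le3t$ of them.

For each group with $s_l\ge1$, take an $s_l\times t$ matrix $\xi$ from Lemma 4.2. Add the row $\sqrt{\nu/t}\,e_i+\xi_{ij}\sqrt\delta\,e_j'$ for each anchor $i$ and index $j$ of the group. Column $j$ then has squared norm $s_l\delta\le\nu_j$, and
$$e_i^T\Delta e_j'=\rho\,t^{-1/2}\,\xi_{ij}(w_{ij}-1).$$
If the group has at most $s_lt/100$ non-zero weights, this block has nuclear norm at least $c_1s_l\rho$. If $\|w\|_0\le v/3600\le rt/200$, such groups hold at least half of the anchors. Their blocks share no rows or columns, so the nuclear norm is at least $c_1r\rho/2$. $\square$

We now place these matrices side by side. A *scale* is an integer $a\ge0$ with $i_a<d$, where
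$$r_a=2^a,\qquad i_a=6r_a-5.$$
Scale $a$ owns the anchor coordinates $3l-2\le i_a$ and the *reserved* coordinates $3l-1\le i_a+1$, for $r_a\le l<2r_a$. It may also receive a set $J_a\subseteq\{1,\dots,d\}$ of multiples of $3$, and these sets are pairwise disjoint. Define
$$f_{aj}(\rho)=\min\Big\{r_a,\ \frac{\mu_{i_a}\min\{\mu_j,\mu_{i_a+1}\}}{\rho^2}\Big\},\qquad v_a(\rho)=r_af_{a1}(\rho)+\sum_{j\in J_a}f_{aj}(\rho).$$

Consider any set of scales with levels $\rho_a>0$. Since $f_{aj}$ is non-increasing in $j$,
$$\sum_j\max_af_{aj}(\rho_a)\le2\max_af_{a1}(\rho_a)+3\sum_{3\mid j}\max_af_{aj}(\rho_a).\tag{7}$$
Call a scale *light* if $\rho_a>\mu_{i_a}$ and $\rho_a\ge\varepsilon/k$. A light scale has $f_{aj}(\rho_a)\le\min\{1,k\mu_j/\varepsilon\}$ for every $j$. Also $f_{a1}=f_{aj}$ for each of its $r_a$ reserved coordinates $j$. Hence
$$\sum_{a\text{ light}}v_a(\rho_a)\le N_0.\tag{8}$$

**Lemma 4.4.** There is a universal $C\ge1$ such that every set of scales with $\rho_a\le\mu_{i_a}$ splits into *kept* and *damaged* scales with the following properties.

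(i) The sum of $v_a(\rho_a)$ over the kept scales is at most $Cm^*$.

(ii) The sum of $r_a\rho_a$ over the damaged scales with $i_a\le k$ is at most $C\varepsilon$.

(iii) Every damaged scale has $r_a\rho_a\le C(\varepsilon+r_a\eta)$.

*Proof.* For each scale apply Lemma 4.3 with $r=r_a$, $\nu=\mu_{i_a}$, $\rho=\rho_a$, and the values $\min\{\mu_j,\mu_{i_a+1}\}$ for $j$ reserved or in $J_a$. Place each matrix on its own coordinates and stack the rows. The result satisfies $G^TG\preceq2M$.

Take $w$ from Lemma 4.1. Call $a$ kept if more than $c\,v_a(\rho_a)$ of its rows have non-zero weight, and damaged otherwise. This gives (i). The anchor rows in $\Delta$ of a damaged scale have nuclear norm at least $cr_a\rho_a$, and different scales occupy disjoint rows and columns of $\Delta$. So (ii) and (iii) follow from the two parts of Lemma 4.1. $\square$

To reach $N_1$ without losing a logarithmic factor, the coordinates must be divided among the scales so that every way of spending the error budget is expensive. Algorithm 1 does this.

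> **Algorithm 1:** ALLOCATE$(\Gamma)$; see Theorem 4.5.
>
> **Input:** A number $\Gamma>0$.
> **Output:** Sets $J_a$ and levels $\rho_a$ for the scales with $i_a\le k$.
>
> 1. For each such scale set $J_a:=\emptyset$, and let $\rho_a$ be the unique solution of $v_a(\rho)=\Gamma r_a\rho$.
> 2. For each multiple $j\le d$ of $3$, add $j$ to the set $J_a$ of a scale that maximizes $f_{aj}(\rho_a)$. Then recompute $\rho_a$ from the same equation.

**Theorem 4.5.** $m^*(\lambda,k,\varepsilon)\gtrsim N(\lambda,k,\varepsilon)$. Hence, by Theorem 3.3, $m^*=\Theta(N)$.

*Proof.* We prove that (i) $N_0\lesssim m^*$, (ii) $N_2\lesssim m^*$ and (iii) $N_1\lesssim m^*$. Note that $m^*>k$, because any $k$ rows lie in a $k$-subspace.

**Proof of Claim (i).** Suppose first that $\lambda_{\lceil k/2\rceil}\le1/k$, so that $q\ge k/2$. Take a coreset of $A=\Lambda^{1/2}$ of size at most $m^*$, and let $J$ be the set of indices $j>k$ in its support. By (6) and $|\mathrm{tr}E_{22}|\le\varepsilon$,
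$$\sum_{j>k,\ j\notin J}\lambda_j=\sum_{j\in J}E_{jj}-\mathrm{tr}E_{22}\le5\varepsilon+4m^*\eta.$$
Therefore $N_0\le k+m^*+(k/\varepsilon)(5\varepsilon+4m^*\eta)\le15m^*$.

Otherwise $\mu_{\lceil k/2\rceil}\ge1/k$. Use only the scale with $i_a\le\lceil k/2\rceil<i_{a+1}$, which has $r_a>k/24$. Give it all multiples of $3$, and let $\rho_a=24C\varepsilon/k$.

If $\rho_a>1/k$, then $N_0\le2k/\varepsilon\lesssim k$. If not, then $\rho_a\le\mu_{i_a}$, and the scale is kept by Lemma 4.4(ii). Since $f_{aj}(\rho_a)\ge\min\{1,\bar\mu_j/\rho_a\}$, inequalities (1) and (7) give $N_0\lesssim v_a(\rho_a)\lesssim m^*$.

**Proof of Claim (ii).** Use the scales with $r_a>k/12$, all at level $\rho_a=13C\eta\ge\varepsilon/k$. Give each multiple $j$ of $3$ to a scale that maximizes $f_{aj}(\rho_a)$. Apply Lemma 4.4 to the scales that are not light. None of them is damaged, since $\varepsilon\le k\eta<12r_a\eta$. By (7), (8) and Claim (i),
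$$\sum_j\max_af_{aj}(\rho_a)\le3\sum_av_a(\rho_a)\lesssim m^*.$$
Given $k<i\le j$, take $a$ with $i_a<i\le i_{a+1}$. Then $k<i<12r_a$, and $\min\{i,\mu_i\mu_j/\eta^2\}\lesssim f_{aj}(\rho_a)$. This proves the claim.

**Proof of Claim (iii).** Run Algorithm 1 with $\Gamma=m^*/\varepsilon$. Suppose that adding $j$ to $J_a$ changes the level from $\rho$ to $\rho'$. The function $v_a$ is non-increasing, and it at most doubles in this step because $f_{aj}\le f_{a1}$. Hence $\rho\le\rho'\le2\rho$.

Since $x^2v_a(x)$ is non-decreasing, $\Gamma r_a\rho'^3\ge\Gamma r_a\rho^3+\rho^2f_{aj}(\rho)$. It follows that
$$f_{aj}(\rho)\le7\Gamma r_a(\rho'-\rho).$$
Levels only grow, so the left side is at least the final value of $\max_bf_{bj}(\rho_b)$. Summing over $j$ and using (7), the final levels satisfy
$$\sum_j\max_af_{aj}(\rho_a)\le23\,\Gamma\sum_ar_a\rho_a.\tag{9}$$

We bound $\sum_ar_a\rho_a$, recalling that $r_a\rho_a=v_a(\rho_a)/\Gamma$.

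- Scales with $\rho_a<\varepsilon/k$ contribute at most $\varepsilon$, since $\sum_ar_a\le k$.
- Light scales contribute $O(\varepsilon)$, by (8) and Claim (i).
- The remaining scales contribute at most $2C\varepsilon$, by Lemma 4.4(i) and (ii).

So $\sum_ar_a\rho_a\le C'\varepsilon$ for a universal $C'$.

For $i\le k$ with $i_a\le i<i_{a+1}$, put $\tilde\rho_i=\rho_a/(6C')$. Then $\sum_i\tilde\rho_i\le\varepsilon$, and $\min\{i,\mu_i\bar\mu_j/\tilde\rho_i^2\}\lesssim f_{aj}(\rho_a)$. By (1) and (9), $N_1\lesssim\Gamma\varepsilon=m^*$. $\square$

## 5 Coresets for Affine $k$-subspaces

Let $0\le k<d$ and $\varepsilon\in(0,1/2]$. Consider points $x_p\in\mathbb R^d$ with weights $\pi_p>0$ that sum to $1$. Assume that their mean is zero and their covariance has spectrum $\lambda$. An affine $\varepsilon$-coreset is a vector $w\ge0$ such that the weights $w_p\pi_p$ preserve $\sum_p\pi_p\,\mathrm{dist}^2(x_p,S)$ within a factor $1\pm\varepsilon$ for every affine $k$-subspace $S$. Let $m^*_{\rm aff}(\lambda,k,\varepsilon)$ be the least size that suffices for all such weighted sets.

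We use the lifting of [MSF19], applied to coresets rather than to sensitivities. Let $\tau=\sum_j\lambda_j$ and $R^2=6\tau/\varepsilon$. The *lifted matrix* has rows $\sqrt{\pi_p}\,(R,x_p)$ and spectrum $\lambda'=(R^2,\lambda_1,\dots,\lambda_d)$. Its coresets are taken with respect to $(k+1)$-subspaces.

**Lemma 5.1.** An $(\varepsilon/2)$-coreset of the lifted matrix is an affine $\varepsilon$-coreset. An affine $\varepsilon$-coreset is a $(4\varepsilon/3)$-coreset of the lifted matrix.

*Proof.* Under either hypothesis, Observation 2.3 gives $\sum_pw_p\pi_p\|x_p\|^2\le2\tau$. Let $S$ be an affine $k$-subspace, $\ell$ its point closest to the origin, and $S'$ the linear span of $\{R\}\times S$. Computing in the plane spanned by the new axis and $\ell$ gives
$$\Big(1+\frac{\|\ell\|^2}{R^2}\Big)\mathrm{dist}^2((R,x),S')=\mathrm{dist}^2(x,S)+\frac{\|\ell\|^2}{R^2}\,\mathrm{dist}^2(x,\mathrm{span}\,S).$$

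Let $f$ and $g$ be the $\pi$-weighted sums of the two terms on the right, and let $f_w$ and $g_w$ be these sums after reweighting. The mean is zero, so $f\ge\|\ell\|^2$. Hence $0\le g\le\varepsilon f/6$ and $0\le g_w\le\varepsilon f/3$. The affine error $f_w-f$ and the lifted error $(f_w+g_w)-(f+g)$ thus differ by at most $\varepsilon f/3$. Both claims follow, because the subspaces $S'$ are dense among the $(k+1)$-subspaces of $\mathbb R^{d+1}$. $\square$

**Theorem 5.2.** $m^*_{\rm aff}(\lambda,k,\varepsilon)=\Theta(N(\lambda',k+1,\varepsilon))$.

*Proof.* The upper bound follows from Lemma 5.1 and Theorem 3.3.

For the lower bound, let $A=U\,\mathrm{diag}(\lambda')^{1/2}$ with $U^TU=I$, and discard its zero rows. If no $U_{p1}$ vanishes, then up to the signs of its rows $A$ is a lifted matrix with $\pi_p=U_{p1}^2$. By Lemma 5.1 it has a $(4\varepsilon/3)$-coreset of size at most $m^*_{\rm aff}$.

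Every other $A$ is a limit of such matrices. Their coresets stay bounded, by Observation 2.3 with $Q=I$, and a limit point is a coreset of $A$ of no larger size. Hence $m^*(\lambda',k+1,4\varepsilon/3)\le m^*_{\rm aff}$, and Theorem 4.5 applies. $\square$

## 6 Consequences

### 6.1 Total sensitivity

**Corollary 6.1.** Let $T>1$. The least size that suffices for $\varepsilon$-coresets of all matrices of rank greater than $k$ and total sensitivity at most $T$ is
$$\Theta\Big(\frac k\varepsilon+\min\{1,T-1\}\,\frac{k}{\varepsilon^2}\Big).$$

*Proof.* Let $\kappa=(\sum_{i\le k}\sqrt{\mu_i})^2$. We have $N_0\le2k/\varepsilon$ and $N_2\le k^2\mu_{k+1}/\varepsilon^2\le\kappa/\varepsilon^2$. The choice $\rho_i=\varepsilon\sqrt{\mu_i/\kappa}$ gives $N_1\le2\kappa/\varepsilon^2$. Thus
$$m^*\lesssim k/\varepsilon+\kappa/\varepsilon^2.\tag{10}$$

Split a non-zero row of $U\Lambda^{1/2}$ into blocks $(x_1,x_2)$. Let $u\in\mathbb R^{d-k}$ be a unit vector parallel to $x_2$, and let $y$ be a unit vector parallel to $((I+\Lambda_1)^{-1}x_1,\ x_2)$. The projection $yy^T+\mathrm{diag}(0,I-uu^T)$ has rank $d-k$ and cost at most $y^T\mathrm{diag}(I+\Lambda_1,I)\,y$. So the sensitivity of the row is at least $x_1^T(I+\Lambda_1)^{-1}x_1+\|x_2\|^2$. Summing over the rows,
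$$T\ge1+\sum_{i\le k}\frac{\lambda_i}{1+\lambda_i}\ge1+\frac12\sum_{i\le k}\mu_i.$$
Hence $\kappa\le k\sum_{i\le k}\mu_i\le k\min\{1,2(T-1)\}$, and (10) gives the upper bound.

For the lower bound let $t=\min\{1,T-1\}$. Take $\lambda_i=t/k$ for $i\le k$ and $\lambda_j=1/(d-k)$ for $j>k$, where $d-k\ge k/(t\varepsilon^2)$. Every subspace has cost at least $1$, so every matrix with this spectrum has total sensitivity at most $\sum_j\lambda_j=1+t\le T$. Here $\mu=\lambda$ and $N_0\ge k/\varepsilon$. Every feasible $\rho$ has an entry at most $\varepsilon/k$, so $N_1\ge tk/\varepsilon^2$. Theorem 4.5 completes the proof. $\square$

### 6.2 Flat and power-law spectra

**Corollary 6.2.**

(i) If all eigenvalues are equal and $d\ge2k$, then
$$m^*\asymp\min\Big\{d,\frac k\varepsilon\Big\}+\min\Big\{d^2,\frac{k^2}{d\varepsilon^2}\Big\}.$$

(ii) If $\lambda_j\propto j^{-\alpha}$ with $\alpha>1$, and $d\ge2k/\varepsilon^2$, then, with constants depending only on $\alpha$,
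$$m^*\asymp\min\Big\{\frac k{\varepsilon^2},\ \frac{k^{2-1/\alpha}}{\varepsilon^{2/\alpha}}\Big\}.$$

**Proof of Claim (i).** Here $\mu_j=1/(d-k)$ and $q=k$. Up to constants, the two terms are $N_0$ and $N_2$. The choice $\rho_i=\varepsilon/k$ shows that $N_1\lesssim N_2$.

**Proof of Claim (ii).** After scaling, $\lambda_j\asymp k^{-1}(k/j)^\alpha$. So $j\lambda_j\ge1$ for $j\le c_\alpha k$, which together with $\sum_{i\le k}\mu_i\le1$ forces $\mu_1\lesssim1/k$. Since $\theta\ge1/k$, we get $\mu_j\asymp k^{-1}\min\{1,(k/j)^\alpha\}$.

The vector $\rho_i=\varepsilon/k$ is feasible, and every feasible $\rho$ has $\rho_i\le2\varepsilon/k$ for some $i>k/2$. Hence
$$N_1\asymp\sum_j\min\big\{k,\ \varepsilon^{-2},\ \varepsilon^{-2}(k/j)^\alpha\big\}.$$
If $k\varepsilon^2\ge1$, this is of order $k/\varepsilon^2$, which matches (10).

Otherwise let $j_0=k(k\varepsilon^2)^{-1/\alpha}$, so that $N_1\asymp kj_0$. We have $N_0\lesssim k\varepsilon^{-1/\alpha}\le kj_0$. The $j$th term of $N_2$ is $O(k(j_0/j)^{\alpha/(\alpha+1)})$ for $j\le j_0$, and $O(k(j_0/j)^\alpha)$ for $j>j_0$. Summing gives $N_2\lesssim kj_0$. $\square$

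### 6.3 Conclusions and open problems

The spectrum determines, up to constants, the coreset size that can be guaranteed for $k$-SVD and $k$-PCA. A bound on the total sensitivity alone improves on $k/\varepsilon^2$ only when it is close to $1$.

Our lower bound concerns the hardest matrix with a given spectrum, so a particular matrix may have a smaller coreset. We leave open whether the size $O(N)$ can be reached in time close to the input size, and what replaces the spectrum for other powers of the distance.

## References

[Bac17] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 2017.

[BSS12] J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[CEM+15] M. Cohen, S. Elder, C. Musco, C. Musco, M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. arXiv:1410.6801.

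[CMM17] M. Cohen, C. Musco, C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. arXiv:1511.07263.

[CNW16] M. Cohen, J. Nelson, D. Woodruff. Optimal approximate matrix product in terms of stable rank. arXiv:1507.02268.

[Fri26] O. Friedland. Variational sparsification, functional Helly theorems, and distance to the cube. arXiv:2610.36917.

[HOL22] S. Hayakawa, H. Oberhauser, T. Lyons. Positively weighted kernel quadrature via subsampling. *NeurIPS*, 2022.

[JRT24] A. Jambulapati, V. Reis, K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. arXiv:2305.08434.

[LMW26] H. Lin, V. Mirrokni, D. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047.

[LWZ24] L. C. Lau, R. Wang, H. Zhou. Spectral sparsification by deterministic discrepancy walk. arXiv:2408.06146.

[McD89] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

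[MJF19] A. Maalouf, I. Jubran, D. Feldman. Fast and accurate least-mean-squares solvers. arXiv:1906.04705.

[MSF19] A. Maalouf, A. Statman, D. Feldman. Tight sensitivity bounds for smaller coresets. arXiv:1907.01433.

[PV23] L. Pesenti, A. Vladu. Discrepancy minimization via regularization. *SODA*, 2023.

[RR20] V. Reis, T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.

[SS05] N. Srebro, A. Shraibman. Rank, trace-norm and max-norm. *COLT*, 2005.

[ST18] N. Srivastava, L. Trevisan. An Alon–Boppana type bound for weighted graphs and lowerbounds for spectral sparsification. *SODA*, 2018.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[VX12] K. Varadarajan, X. Xiao. On the sensitivity of shape fitting problems. arXiv:1209.4893.
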